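# Completeness of Analogical Inference w.r.t. Symmetric Rules with up to Six Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference from analogical proportions is error-free precisely when the Boolean labeling function is affine, yet it performs well on other functions. We give an explanation that assumes nothing about the labeling function. Let queries be uniform on $\{0,1\}^m$. Consider any rule that predicts a label from at most six examples, treats all attributes and both attribute values alike, and uses examples whose relative Hamming distance to the query is bounded away from 0 and 1. We prove that if such a rule beats chance by $\varepsilon$, then a random analogical triple beats chance by an amount polynomial in $\varepsilon$ and independent of $m$. Moreover, a boosted analogical vote, trained on about $N(2/\sqrt[3]{3})^m$ random examples, matches the expected error of every such rule up to $O(N^{-\gamma}+e^{-\gamma m})$, for some $\gamma>0$. The first statement fails for seven examples, and it fails if the usual model of analogy is replaced by Klein's. It extends to proportions of order $d$ and rules with up to $2^{d+1}-2$ examples.

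## 1 Introduction

An analogical classifier labels an item $x$ by finding examples $a,b,c$ such that "$a$ is to $b$ as $c$ is to $x$", and by solving the same proportion on their labels [Stroppa and Yvon, 2005]. Such classifiers compare well with standard methods on benchmarks [Bayoudh *et al.*, 2007; Miclet *et al.*, 2008; Bounhas *et al.*, 2017].

The theory has mostly asked for which labeling functions the inference is sound. In the Boolean case these are the affine functions [Couceiro *et al.*, 2017]. Couceiro *et al.* [2018] proposed error bounds for nearly affine functions; a counterexample to those bounds is given in [Cunha *et al.*, 2026], and we do not use them. The 2018 paper leaves two issues open: the role of the sample size, and the success of analogy on functions far from affine.

We approach these issues by comparison. The proportion is only one of many configurations that examples can form around a query. Could another configuration, with four, five or six examples, reveal a regularity that analogy misses?

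We show that it cannot. Throughout, queries are uniform on $\mathbb B^m=\{0,1\}^m$. The competing rules are symmetric under renaming attributes and under exchanging 0 and 1 in any attribute, and their examples lie at Hamming distance between $\beta m$ and $(1-\beta)m$ from the query, for a fixed $\beta>0$. Apart from this, a rule is arbitrary and may be tailored to the labeling function.

1. Whenever a rule with at most six examples beats chance, a random analogical triple does so too, with a polynomial loss that does not depend on $m$ (Theorem 1). The rule may also combine a bounded number of independently placed six-tuples.
2. One classifier, obtained by repeating the analogical vote with reweighted examples, nearly matches the accuracy of all these rules on every Boolean function (Theorem 2). For a fixed tolerance, its sample size is within a constant factor of the size at which analogical triples start to exist. That size is exponential, about $1.387^m$.
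3. Six cannot be replaced by seven in the first result. Up to negating positions, no other nondegenerate code-independent relation on at most four items can replace the analogical proportion (Propositions 2 and 3).

The closest earlier work comes from complexity theory. Bhangale *et al.* [2024a] show that correlations between *three* points, over any finite alphabet, are controlled by their *swap norm*, which is a weighted count of analogical proportions. For $k>3$ points, Bhangale *et al.* [2024b] obtain structure theorems when $k-1$ of the points satisfy no linear relation over an Abelian group. The general case is posed as a question in [Minzer, 2026]. We treat up to seven Boolean points in the code-independent case, with linear relations allowed. Theorem 1 is also a counterpart, for the symmetries of the cube, of the theory of true complexity of linear systems [Gowers and Wolf, 2010; Manners, 2021].

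Sections 2 and 3 fix notation and recall standard tools. Section 4 compares proportions of different sizes. Section 5 proves the domination theorem, Section 6 builds the classifier, and Section 7 establishes tightness.

## 2 Analogical Proportions

For $a,b,c,x\in\mathbb B^m$, the proportion $a:b::c:x$ holds when every column $(a_i,b_i,c_i,x_i)$ belongs to
$$M=\{0000,1111,1010,0101,1100,0011\},$$
that is, when $a-b=c-x$ in $\mathbb Z^m$ [Miclet and Prade, 2009]. Klein's model $K$ also admits $0110$ and $1001$ [Klein, 1982]. Both are *code independent*: they are closed under complementation.

We identify a vector with its support. Addition of Boolean vectors is modulo 2 unless stated otherwise. Then $a:b::c:x$ holds iff
$$b=x+s,\qquad c=x+t,\qquad a=x+s+t$$
for disjoint sets $s,t$. Each $x$ therefore has $3^m$ analogical triples.

Labels are written $\pm1$, so a Boolean function is a map $f:\mathbb B^m\to\{-1,1\}$. The equation $y_1:y_2::y_3:y$ on labels is solvable iff $y_1=y_2$ or $y_1=y_3$, and its solution is then $y_1y_2y_3$. Giving the value 0 to unsolvable equations, we get
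$$sol(y_1,y_2,y_3)=\tfrac14\,(3y_1y_2y_3-y_1+y_2+y_3).\tag{1}$$

**Definition 1** *The analogical advantage of $f$ is*
$$\mathrm{adv}(f)=\mathbb E\,\big[f(x)\,sol(f(a),f(b),f(c))\big],$$
*where $a:b::c:x$ is uniform among the $6^m$ proportions.*

This is the probability of a correct inference minus that of a wrong one. We also need proportions of other sizes and of higher order. A function is called *bounded* if its values lie in $[-1,1]$.

**Definition 2** *Let $d\ge2$. Draw disjoint sets $s_1,\dots,s_d$ by placing each attribute, independently, in $s_i$ with probability $\alpha_i$, and in none of them otherwise. For $g:\mathbb B^m\to\mathbb R$ and uniform $x$, put*
$$\Lambda(g;\alpha_1,\dots,\alpha_d)=\mathbb E\prod_{\omega\in\mathbb B^d}g(x+\omega_1s_1+\dots+\omega_ds_d).$$
*Set $\Lambda_2(g)=\Lambda(g;\frac13,\frac13)$, and $\Lambda_d(g)=\Lambda(g;\frac1{2d},\dots,\frac1{2d})$ for $d\geq3$.*

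Thus $\Lambda_2(g)$ is the mean of $g(a)g(b)g(c)g(x)$ over all proportions. In general we call the $2^d$ points a *proportion of order $d$*. The number $\Lambda_d(f)$ is the advantage of predicting $f(x)$ by the product of the other $2^d-1$ labels.

**Property 1** *Let $f$ be Boolean, let $w:\mathbb B^m\to[0,\infty)$, and put $g=wf$. For a uniform proportion,*
$$\mathbb E\,\big[g(x)\,w(a)w(b)w(c)\,sol(f(a),f(b),f(c))\big]\ \ge\ \tfrac34\Lambda_2(g)\ \geq\ 0 .$$
*In particular, $\mathrm{adv}(f)\ge\frac34\Lambda_2(f)$.*

*Proof:* Let $G(\theta)=\sum_x g(x)e^{\mathrm i\theta\cdot x}$ on the $m$-dimensional torus, and define $W$ from $w$ in the same way. Integration over $\theta$ selects the quadruples with $a-b=c-x$. Hence $\Lambda_2(g)=6^{-m}\int|G|^4$, and by (1) the left-hand side equals
$$\frac{6^{-m}}4\int\Big(3|G|^4-G^2\overline W^2+2|G|^2|W|^2\Big).$$
The last term dominates the modulus of the middle one. □

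## 3 Analytic Tools: Brief Overview

The letters $C$ and $\gamma$ denote large and small positive constants. They may change from line to line, and never depend on $m$ or on the functions involved.

**Fourier expansion.** For bounded $h$, put $\hat h(A)=\mathbb E\,h(x)(-1)^{|A\cap x|}$. Then $\sum_A\hat h(A)^2\le1$ and
$$\mathbb E_x\,h(x)h(x+s)=\sum_A\hat h(A)^2(-1)^{|A\cap s|}.\tag{2}$$
Let $0\le\rho<1$ and $0<\rho'\le1$, and choose $C\ge1$ with $\rho^C\le\rho'$. If $p_k\ge0$ and $\sum p_k\le1$, Jensen's inequality gives
$$\sum_kp_k\,\rho'^{\,k}\ \ge\ \Big(\sum_kp_k\,\rho^k\Big)^C.\tag{3}$$

**Box inequalities.** Let $\varphi$ be a real function on a product $Y_1\times\dots\times Y_d$ of finite sets. Draw $y^0,y^1$ independently and uniformly, write $y^\omega=(y_1^{\omega_1},\dots,y_d^{\omega_d})$, and put $\square(\varphi)=\mathbb E\prod_\omega\varphi(y^\omega)\geq 0$. Then
$$\Big|\mathbb E\prod_\omega\varphi_\omega(y^\omega)\Big|\le\prod_\omega\square(\varphi_\omega)^{1/2^d}.\tag{4}$$
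If each $\psi_i$ is bounded and does not depend on $y_i$, then
$$|\mathbb E\,\varphi\,\psi_1\cdots\psi_d|^{2^d}\le\square(\varphi).\tag{5}$$
See [Babai *et al.*, 1992] and [Green and Tao, 2010, Appendix B].

**Random arrangements.** Arrange a fixed multiset of letters in uniformly random order, and fix $\ell$ disjoint pairs of positions. Suppose that each pair is *good*, a property of its two letters, with probability at least $2\kappa$. Then
$$P(\text{fewer than }\kappa\ell\text{ pairs are good})\le e^{-\kappa^2\ell/16}.\tag{6}$$
This is Azuma's inequality for the exposure of the $2\ell$ letters, since exchanging two letters affects at most two pairs.

## 4 Proportions of Different Sizes

The proof in Section 5 produces proportions with small sets $s_i$. Here we transfer information from those to $\Lambda_d$. Throughout this section, $g$ is bounded.

**Property 2** *Put $\tau=1-\alpha_2-\dots-\alpha_d$. If $\alpha_1,\alpha_1'\in(0,\tau/2)$, then both averages below are nonnegative and*
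$$\Lambda(g;\alpha_1',\alpha_2,\dots,\alpha_d)\ge\Lambda(g;\alpha_1,\alpha_2,\dots,\alpha_d)^C,$$
*where $C$ depends only on the parameters. The same holds in every other position.*

*Proof:* Fix $s_2,\dots,s_d$, and let $h(x)$ be the product of the factors with $\omega_1=0$. By (2), the conditional average is
$$\sum_A\hat h(A)^2\,(1-2\alpha_1/\tau)^{|A\setminus(s_2\cup\dots\cup s_d)|}.\tag{7}$$
Apply (3), then Jensen's inequality over $s_2,\dots,s_d$. □

Property 2 does not reach the uniform distribution on proportions, because $\alpha_1=\alpha_2=\frac13$ gives $\alpha_1=\tau/2$. This case needs a separate argument.

**Property 3** *There is an absolute constant $C$ such that $\Lambda_2(g)\ge\Lambda(g;\frac5{12},\frac18)^C$.*

*Proof:* Let $\pi$ be the distribution on $\mathbb B^3$ with mass $25/144$ on each of $000,111$, mass $13/144$ on each of $100,011$, and mass $17/144$ on each other state. Group the states $(y,p,q)$ by the integer $y-p-q$. The classes are
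$$\{000,110,101\},\quad\{111,001,010\},\quad\{100\},\quad\{011\}.$$
We define two couplings $(X,X')$ of $\pi$ with itself, and apply each one independently to all attributes. For $X=(y,p,q)\in(\mathbb B^m)^3$, put $W(X)=g(y)g(p)g(q)$. Let $E_1$ and $E_2$ be the two resulting values of $\mathbb E\,W(X)W(X')$.

*First coupling.* Declare the attribute *live* with probability $\frac12$. Draw a uniform bit $x$ and two conditionally independent pairs $(s,t)$, $(s',t')$. Each pair equals $10$, $01$, $00$ with probabilities $\frac12,\frac14,\frac14$ if the attribute is live, and $\frac13,0,\frac23$ otherwise. Set
$$X=(x+t,\ x+s+t,\ x+s'),\qquad X'=(x+t',\ x+s,\ x+s'+t').$$
For a live attribute, $X$ and $X'$ are each uniform. Otherwise, their last two bits differ from the first independently with probability $\frac13$. So both have law $\pi$. Both lie in the class of $(x,x+s,x+s')$.

Let $D$ be the mean of $g(x+s)g(x+t)g(x+s+t)$ given the vector $x$ and the set of live attributes. An attribute lies in $s$ with probability $\frac5{12}$ and in $t$ with probability $\frac18$. Hence
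$$E_1=\mathbb E\,D^2\ge(\mathbb E\,g(x)D)^2=\Lambda(g;\tfrac5{12},\tfrac18)^2.$$

*Second coupling.* Give mass $13/144$ to each of $(100,100)$ and $(011,011)$. On each class of size three, in the order listed above, use the joint masses
$$\frac1{144}\begin{pmatrix}13&6&6\\6&11&0\\6&0&11\end{pmatrix}.$$
The marginals are $\pi$. The first bit changes iff the state changes, which has probability $\frac13$ for either value of that bit. The mass of staying at $(y,p,q)$ does not depend on $y$.

Let $t$ be the set of attributes whose state changes. Given $t$, both states on $t$, and the bits $p,q$ outside $t$, the bits of $y$ outside $t$ are therefore uniform. Put $\phi=\mathbb E[g(y)g(y+t)\mid t,\,y|_t]$. Then $E_2\le\mathbb E|\phi|$. In a uniform proportion, $s$ is a uniform subset of the complement of $t$, so $\Lambda_2(g)=\mathbb E\,\phi^2$. Thus $E_2\le\Lambda_2(g)^{1/2}$.

*Comparison.* Let $U\subset L^2(\pi)$ consist of the functions constant on classes. The conditional expectation operator of each coupling fixes $U$ pointwise. So does its adjoint, and hence the operator preserves $U^\perp$.

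The first operator has norm $\rho<1$ on $U^\perp$. Otherwise there would be unit vectors $\varphi,\psi\in U^\perp$ with $\varphi(X)=\psi(X')$ almost surely. Every state is coupled with itself with positive probability, so $\varphi=\psi$. The coupling connects each class, so $\varphi\in U$, a contradiction.

The second operator is self-adjoint, and its least eigenvalue $\rho'$ is positive because the matrix above is strictly diagonally dominant.

Write $W=\sum_kW_k$, where $W_k$ collects the tensor components having exactly $k$ factors in $U^\perp$. Then
$$E_1\le\sum_k\rho^k\|W_k\|_2^2,\qquad E_2\ge\sum_k\rho'^{\,k}\|W_k\|_2^2,\qquad\sum_k\|W_k\|_2^2\le1.$$
By (3), $E_2\ge E_1^C$, and the result follows. □

Consequently, for every $d\ge2$ and $0<\alpha\le\frac1{4d}$, there is $C=C(d,\alpha)$ with
$$\Lambda_d(g)\ge\Lambda(g;\alpha,\dots,\alpha)^C.\tag{8}$$
For $d\ge3$, apply Property 2 in each position. For $d=2$, use it to pass from $(\alpha,\alpha)$ to $(\alpha,\frac18)$ and then to $(\frac5{12},\frac18)$, and conclude with Property 3.

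## 5 Analogy and Symmetric Rules

### 5.1 The Meaning of Symmetric

Fix $\beta\in(0,\frac12]$. A *pattern* of arity $r$ is a tuple $(u_1,\dots,u_r)$ of vectors with
$$\beta m\le|u_j|\le(1-\beta)m\quad\text{for all } j.$$
A *random copy* of it is obtained by applying one uniformly random permutation of the attributes to all the $u_j$. The examples consulted for a query $x$ are the points $x+u_j$. Their mutual distances are unrestricted.

**Definition 3** *An $(r,T,\beta)$-rule $\mathcal R$ proceeds as follows.*

1. *Independently of $x$, it draws $T$ patterns of arity $r$ and a function $\Phi:\{-1,1\}^{rT}\to\{-1,1\}$ from an arbitrary joint distribution.*
2. *It takes independent random copies of the patterns, reads the labels of the $rT$ examples, and applies $\Phi$.*

*Its error $\mathrm{err}_f(\mathcal R)$ is the probability that the output differs from $f(x)$, for uniform $x$.*

Random copies express that attributes are anonymous. Independence from $x$ expresses code independence in each attribute. The distribution in step 1 may depend on $m$ and on $f$.

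This definition covers familiar methods. In an i.i.d. uniform sample of size at most $(2-\delta)^m$, all examples satisfy the distance condition for some $\beta=\beta(\delta)$, except with exponentially small probability. Up to that probability, any procedure that selects $r$ examples from their attributes alone, commutes with the symmetries of the cube, and predicts from the selected labels is an $(r,1,\beta)$-rule. Choosing the triple of least analogical dissimilarity [Miclet *et al.*, 2008] is one instance. Likewise $k$-NN is a $(1,k,\beta)$-rule, since its neighbors are placed independently once their distances are known.

Some distance condition is necessary. A random function of $\lfloor\sqrt m\rfloor$ attributes is predicted well from a neighbor at distance 1. A random function invariant under complementation is predicted exactly from the antipode. In both cases the mean of $\Lambda_2$ tends to 0.

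An *elementary vote* of arity $r$ is a function
$$V(x)=\mathbb E_u\prod_{j=1}^rg_j(x+u_j),$$
where $u$ is a random copy of a pattern and the $g_j$ are bounded. Let $\Psi(x)$ be the mean output of a rule, so that $1-2\,\mathrm{err}_f(\mathcal R)=\mathbb E\,f\Psi$. Expand $\Phi$ into monomials. This shows that $\Psi$ is an average of linear combinations of $2^{rT}$ products $V_1\cdots V_T$ of elementary votes, with coefficients in $[-1,1]$.

### 5.2 Frames

Fix $d\ge2$. A *frame* of size $\ell$ is a tuple $F=(F_1,\dots,F_d)$, where each $F_i$ is a set of $\ell$ unordered pairs of attributes and all $d\ell$ pairs are disjoint. Let $G_i(F)$ be the subgroup of $\mathbb B^m$ generated by the pairs of $F_i$.

A function is *$F$-split* if it is a product $h_1\cdots h_d$, with each $h_i$ bounded and invariant under translation by $G_i(F)$. Put
$$\|g\|_F=\max\{|\mathbb E\,gh|: h\text{ is }F\text{-split}\},\qquad\|g\|_{(\ell)}=\mathbb E_F\|g\|_F,$$
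where $F$ is a uniform frame of size $\ell$.

A *subframe* $F'$ of $F$ is a frame with $F_i'\subseteq F_i$ for all $i$. Every $F$-split function is $F'$-split, so $\|g\|_F\le\|g\|_{F'}$, and $\|g\|_{(\ell)}$ is nonincreasing in $\ell$. Products of $F$-split functions are $F$-split.

Split functions can be chosen separately on each coset of $G_1(F)+\dots+G_d(F)$. Therefore $\|g\|_F=\mathbb E_y\|g\|_{F,y}$, where
$$\|g\|_{F,y}=\max\big|\mathbb E_{z_i\in G_i(F)}\ g(y+z_1+\dots+z_d)\,\psi_1(z)\cdots\psi_d(z)\big|$$
and the maximum is over bounded $\psi_i$ not depending on $z_i$.

The next property is the central step. It combines two known devices: the halving argument that bounds the recursive teaching dimension [Doliwa *et al.*, 2014], and the replacement of a function by a dual function, as in the "stashing" of [Manners, 2021].

**Property 4** *Let $r\le2^{d+1}-2$. There are constants $\lambda\in(0,1)$, $C$, $\gamma$, depending only on $d$ and $\beta$, such that for every bounded $g$, every elementary vote $V$ of arity $r$, and $1\leq\ell\le m/(2d)$,*
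$$\|gV\|_{(\ell)}^{2^r}\le\|g\|_{(\lceil\lambda\ell\rceil)}+Ce^{-\gamma\ell}.$$

*Proof:* Put $u_0=0$, $x_j=x+u_j$, $q=\beta2^{-r}$, $\kappa=q^2$, and $\epsilon_n=d\,e^{-\kappa^2n/16}$.

*Step 1: rare columns.* The *column* of an attribute lists its values in $u_0,\dots,u_r$. A column is *frequent* if at least $qm$ attributes have it. Let $Z$ be the set of attributes whose column is not frequent. There are at most $2^r$ columns, so $|Z|<\beta m\le m/2$.

Let $\zeta$ denote $Z$ together with its columns. Given $\zeta$, the frequent columns are arranged uniformly outside $Z$. Write $V=\mathbb E_\zeta V_\zeta$ accordingly.

Suppose that $\sigma_j+\sigma_k$ has the same value for all frequent columns $\sigma$. Then $u_j+u_k$ is determined by $\zeta$. In $V_\zeta$ we may thus absorb a translate of $g_k$ into $g_j$ and delete the index $k$. The index 0 is never involved: since $|Z|<\beta m$, each $u_k$ with $k\geq1$ takes both values outside $Z$. Let $J_0\ni0$ be the set of indices left when no more deletions are possible. It depends only on the pattern.

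Call a subset of $J_0$ *movable* if it, or its complement in $J_0$, equals $\{k\in J_0:\sigma_k\ne\sigma_k'\}$ for two distinct frequent columns $\sigma,\sigma'$. By construction, any two indices of $J_0$ are separated by a movable set.

*Step 2: isolating an index.* Let $J\subseteq J_0$ be nonempty. If $|J|\geq2$, some movable set contains at least one and at most half of its elements. Since $|J|<2^{d+1}$, at most $d$ such halvings leave a single element. So there are an index $j=j(J)$ and movable sets $A_1,\dots,A_d$ with
$$J\cap A_1\cap\dots\cap A_d=\{j\}.$$
If fewer than $d$ sets are needed, we pad with a movable set containing $j$.

Fix $\zeta$ and a frame $F$ of size $n$ that avoids $Z$. Let $(g_k)_{k\in J_0}$ be any bounded functions such that $g_k$ is $F$-split for $k\notin J$. We claim that
$$\Big|\mathbb E\prod_{k\in J_0}g_k(x_k)\Big|\le\mathbb E_{F'}\|g_j\|_{F'}+\epsilon_n,\tag{9}$$
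where $F'$ is a uniform subframe of size $\lceil\kappa n\rceil$.

Call a pair of $F_i$ *good* if it carries, in either order, the two columns that define $A_i$. This has probability at least $2q^2=2\kappa$. Choose $F'$ uniformly among the subframes of size $\lceil\kappa n\rceil$ made of good pairs. If there is none, declare failure and choose among all subframes of that size. By (6), failure has probability at most $\epsilon_n$.

Permuting the pairs inside each $F_i$ preserves the law of $u$, so $F'$ is a uniform subframe. Also, $x_j$ is uniform and independent of $(u,F')$.

Let $e\in F_i$ be good. Exchanging its two columns adds $e$ to exactly those $x_k$ at which the columns differ. Adding $e$ to $x$ as well moves exactly the other points. One of these two operations therefore adds $e$ to $x_k$ precisely for $k\in A_i$. Both preserve the law of $(x,u)$ and the set of good pairs.

Consequently, given success and $F'$, we may draw independent uniform $z_i\in G_i(F')$ and replace each $x_k$ by
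$$x_k+\sum_{i:\,k\in A_i}z_i$$
without changing the joint law. The factor of index $j$ becomes $g_j(x_j+z_1+\dots+z_d)$. A factor with $k\in J\setminus\{j\}$ omits some $z_i$. A factor with $k\notin J$ is split, so it is a product of functions that each omit some $z_i$. The average over $z$ is thus at most $\|g_j\|_{F',x_j}$ in absolute value. This proves (9).

*Step 3: replacing functions by split functions.* Keep $\zeta$ fixed, and fix a bounded $g_0$. For $0\in J\subseteq J_0$, let $\Gamma(J,F)$ be the maximum of the left-hand side of (9) over all bounded $g_k$, $k\ne0$, that are $F$-split for $k\notin J$.

If $j(J)=0$, then (9) gives
$$\Gamma(J,F)\le\mathbb E_{F'}\|g_0\|_{F'}+\epsilon_n.\tag{10}$$
If $j=j(J)\ne0$, take maximizing functions and define the bounded function
$$\Delta(y)=\mathbb E\Big[\prod_{k\ne j}g_k(x_k)\ \Big|\ x_j=y\Big].$$
By Cauchy–Schwarz, $\Gamma(J,F)^2\le\mathbb E\,\Delta^2$. The latter is the correlation in (9) with $\Delta$ in place of $g_j$. Moreover, $\|\Delta\|_{F'}$ is the largest correlation obtained by putting an $F'$-split function in position $j$. Hence
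$$\Gamma(J,F)^2\le\mathbb E_{F'}\|\Delta\|_{F'}+\epsilon_n\le\mathbb E_{F'}\,\Gamma(J\setminus\{j\},F')+\epsilon_n.\tag{11}$$

Starting from $J_0$, apply (11) at most $r$ times and then apply (10). All the correlations lie in $[0,1]$, so squaring at most doubles an error term. With Jensen's inequality, we obtain
$$\Gamma(J_0,F)^{2^r}\le\mathbb E_{F''}\|g_0\|_{F''}+Ce^{-\gamma n},\tag{12}$$
where $F''$ is a uniform subframe of size $\lceil\kappa^{r+1}n\rceil$.

*Step 4: averaging.* Draw a uniform frame $F^0$ of size $\ell$ and, independently, $\zeta$. A pair avoids $Z$ with probability at least $\frac14\ge2\kappa$. By (6), except with probability $\epsilon_\ell$, some subframe of size $\lceil\kappa\ell\rceil$ avoids $Z$. Choose $F$ uniformly among these, or among all subframes of that size if there is none. By symmetry, $F$ is a uniform frame, and
$$\|gV\|_{(\ell)}\le\mathbb E\,\|gV_\zeta\|_{F^0}\le\mathbb E\,\|gV_\zeta\|_F.$$
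When $F$ avoids $Z$, let $h$ be an $F$-split function attaining $\|gV_\zeta\|_F$, and take $g_0=gh$. Then $\|gV_\zeta\|_F\le\Gamma(J_0,F)$ and $\|g_0\|_{F''}\le\|g\|_{F''}$. Averaging (12) proves the property for any $\lambda\le\kappa^{r+2}$. □

### 5.3 From Frames to Proportions

**Property 5** *Let $\lambda>0$ and $\lambda m\le\ell\le m/(8d)$. Put $\rho=e^{-\lambda/3}$ and $\alpha=(1-\rho)/(2d)$. For every bounded $g$,*
$$\|g\|_{(\ell)}^{2^d}\le2^d\Lambda(g;\alpha,\dots,\alpha)+Ce^{-\gamma m},$$
*where $C$ and $\gamma$ depend only on $d$.*

*Proof:* By (5) on each coset and Jensen's inequality, $\|g\|_{(\ell)}^{2^d}$ is at most the mean of
$$Q(s)=\mathbb E_x\prod_\omega g(x+\omega_1s_1+\dots+\omega_ds_d),$$
where $F$ is uniform and each $s_i$ is uniform in $G_i(F)$.

Color the attributes independently and uniformly with $d$ colors, obtaining classes $I_1,\dots,I_d$. Except with probability $Ce^{-\gamma m}$, every class has at least $4\ell$ elements. On this event, choosing each $F_i$ uniformly inside $I_i$ yields a uniform frame. Fix such a coloring. The $s_i\subseteq I_i$ are now independent; let $\mu_i$ be their laws.

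For $A\subseteq I_i$, the number $\tilde\mu_i(A)=\sum_s\mu_i(s)(-1)^{|A\cap s|}$ is the probability that no pair of $F_i$ has exactly one end in $A$. We claim that
$$\tilde\mu_i(A)\le\rho^{|A|}+\rho^{|I_i\setminus A|}.\tag{13}$$
Put $n=|I_i|$. By complementation we may assume $k=|A|\le n/2$. Draw the first ends of the $\ell$ pairs, and let $Y$ of them lie in $A$. The corresponding second ends all lie in $A$ with probability at most $(k/(n-\ell))^Y\le(2/3)^Y$. The mean of a convex function of $Y$ is no larger than under sampling with replacement [Hoeffding, 1963]. Thus $\mathbb E(2/3)^Y\le(1-k/(3n))^\ell\le\rho^k$, which proves (13).

Let $\nu_i$ be the law of a subset of $I_i$ that contains each element independently with probability $(1-\rho)/2$. The right-hand side of (13) is the transform of the nonnegative measure $\nu_i(s)(1+(-1)^{|s|})$. By (2), the integral of $Q$ is nondecreasing in each $\tilde\mu_i(A)$, as long as the other measures are nonnegative. Replacing the measures one at a time gives
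$$\mathbb E_\mu\,Q(s)\le\mathbb E_\nu\Big[Q(s)\prod_i\big(1+(-1)^{|s_i|}\big)\Big].$$

Expand the product into $2^d$ terms. With $\chi(x)=(-1)^{|x|}$, the sign in each term has the form $\chi(x)\chi(x+\sum_i\omega_is_i)$. So a nontrivial sign just replaces $g$ by $g\chi$ at two vertices.

Under $\nu_i$, the set $s_i$ is a uniform subset of a random set $I_i'\subseteq I_i$ that contains each element with probability $1-\rho$. Fix the sets $I_i'$ and the bits of $x$ outside them. Since $d\ge2$, the restrictions of $g\chi$ and $g$ have the same value of $\square$. By (4), each of the $2^d$ terms is therefore at most $\mathbb E_\nu Q$. This quantity is nonnegative for every coloring, and its mean over all colorings is $\Lambda(g;\alpha,\dots,\alpha)$. □

### 5.4 Analogy Dominates Symmetric Rules

**Theorem 1** *Let $d\ge2$, $r\le2^{d+1}-2$, $T\ge1$ and $\beta\in(0,\frac12]$. There are $C,\gamma>0$, depending only on $d,T,\beta$, such that for all $m$, all bounded $g$ and all elementary votes $V_1,\dots,V_T$ of arity $r$,*
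$$|\mathbb E\,gV_1\cdots V_T|\le C\,\Lambda_d(g)^\gamma.\tag{14}$$
*In particular, every Boolean function $f$ and every $(6,T,\beta)$-rule $\mathcal R$ satisfy*
$$|1-2\,\mathrm{err}_f(\mathcal R)|\le C\,\mathrm{adv}(f)^\gamma.$$

*Proof:* Let $\varepsilon$ be the left-hand side of (14). For $m\ge8d$, start with $\ell=\lfloor m/(8d)\rfloor$. The constant 1 is split, so $\varepsilon\le\|gV_1\cdots V_T\|_{(\ell)}$. Apply Property 4 once for each vote, and then Property 5. This yields a constant $\alpha\in(0,\frac1{4d}]$ such that, with $\Lambda=\Lambda(g;\alpha,\dots,\alpha)$,
$$\varepsilon^{2^{rT+d}}\le2^d\Lambda+Ce^{-\gamma m}.$$
Enlarging $C$ covers $m<8d$.

If $\Lambda\ge4^{-m}$, the last term is at most $C\Lambda^{\gamma/2}$. Suppose instead that $\Lambda<4^{-m}$. All terms in (7) are nonnegative. Keeping only $A=\emptyset$ and the event $s_2=\dots=s_d=\emptyset$ gives
$$\Lambda\ge2^{-m}\big(\mathbb E\,g^{2^{d-1}}\big)^2\ge2^{-m}(\mathbb E|g|)^{2^d}\ge2^{-m}\varepsilon^{2^d},$$
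so $\varepsilon^{2^d}\le\Lambda^{1/2}$. In both cases $\varepsilon\le C\Lambda^\gamma$, and (8) gives (14).

For the last statement, take $d=2$ and $g=f$, expand the mean output as in Section 5.1, and use Property 1. □

As a by-product, we obtain a case of Question 2.6 in [Minzer, 2026]. We use Theorem 1 of [Bhangale *et al.*, 2024a], which states the following. Take a distribution on triples over finite alphabets whose three pairwise support graphs are connected. If three bounded functions have correlation at least $\varepsilon$ under its $m$-th power, then the first has inner product at least $\delta$, in modulus, with a function $L\cdot P$. Here $L$ has degree at most $D$ and $\|L\|_2\le1$, while $P$ is a product of complex functions of modulus 1 of single coordinates. The constants $D$ and $\delta>0$ do not depend on $m$.

**Proposition 1** *Let $2\le k\le7$. Let $\mu$ be a distribution on $\mathbb B^k$, invariant under complementation, in which no two positions are always equal or always opposite. If bounded functions satisfy $|\mathbb E_{\mu^{\otimes m}}\prod_jg_j(x_j)|\ge\varepsilon$, then $g_1$ satisfies the conclusion above, with $D,\delta$ depending only on $\mu,\varepsilon$.*

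*Proof:* The offsets $x_j+x_1$, $j\geq2$, are independent of $x_1$ and have a permutation-invariant law. For some $\beta=\beta(\mu)$, they form a pattern except with exponentially small probability. So for $m\ge m_0(\mu,\varepsilon)$, Theorem 1 bounds $\Lambda_2(g_1)$ below by a positive constant.

In a uniform proportion, let $z$ be the integer sum of $a$ and $x$. Then $\Lambda_2(g_1)=\mathbb E\,g_1(x)g_1(a)G(z)$, where $G(z)=\mathbb E[g_1(b)g_1(c)\mid z]$. The columns of $(x,a,z)$ have connected pairwise support graphs, so the cited theorem applies. For $m<m_0$, take $L=g_1$ and $P=1$. □

## 6 A Competitive Analogical Classifier

### 6.1 Voting with Reweighted Examples

Inequality (14) holds for every bounded $g$, and in particular for the residual error of a predictor. As long as some rule correlates with that residual, the analogical vote can reduce it. We turn this into a classifier by the method of agnostic boosting [Kalai and Kanade, 2009; Feldman, 2010].

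Put $p=3^{-m/3}$ and $n_0=p2^m=(2/\sqrt[3]3)^m$. Let $S_1,\dots,S_N$ be independent labeled samples, each containing every item independently with probability $p$. Their expected total size is $Nn_0$.

No classifier that requires an exact proportion for its query can work at a smaller order. Indeed, in a sample of this kind with expected size $n$, a query has an analogical triple of other items with probability at most $3^m(n/2^m)^3=(n/n_0)^3$.

Let $\eta=1/(32\sqrt N)$, $h_1=0$ and $\mathrm{sgn}\,0=1$. In round $k$, give each example $a\in S_k$ the weight $w_k(a)=1-f(a)h_k(a)\in[0,2]$, and define
$$v_k(x)=\sum_{\substack{a,b,c\,\in\,S_k\setminus\{x\}\\ a:b::c:x}}w_k(a)w_k(b)w_k(c)\,sol(f(a),f(b),f(c)),$$
$$z_k=\frac1{n_0}\sum_{a\in S_k}w_k(a)f(a)\,\mathrm{sgn}\,h_k(a),$$
$$h_{k+1}=\mathrm{clip}_{[-1,1]}\big(h_k+\eta\,v_k+\eta\,z_k\,\mathrm{sgn}\,h_k\big).$$
Here $v_k$ is the usual analogical vote with weights on the examples. The scalar $z_k$ adjusts the confidence of the current predictor.

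**Definition 4** *The classifier $\mathcal A_N$ outputs $\mathrm{sgn}\,h_k$ for a uniformly chosen $k\in\{1,\dots,N\}$. Its error $\mathrm{err}_f(\mathcal A_N)$ is averaged over the samples, $k$, and a uniform query.*

### 6.2 The Error Bound

**Theorem 2** *For all $T$ and $\beta$ there are $C,\gamma>0$ such that, for all $m$ and $N$, every Boolean function $f$ and every $(6,T,\beta)$-rule $\mathcal R$,*
$$\mathrm{err}_f(\mathcal A_N)\le\mathrm{err}_f(\mathcal R)+C\big(N^{-\gamma}+e^{-\gamma m}\big).$$
*Moreover, if $\Psi$ is the mean output of $\mathcal R$ and $0<\vartheta\le1$, then*
$$\mathrm{err}_f(\mathcal A_N)\le\mathbb E\,\max\{0,\,1-f\Psi/\vartheta\}+\frac C\vartheta\big(N^{-\gamma}+e^{-\gamma m}\big).$$

*Proof:* Extend $w_k=1-fh_k$ to the whole cube. Put $g_k=f-h_k=w_kf$ and $e_k=\mathbb E_x\,g_k\,\mathrm{sgn}\,h_k$. Condition on $S_1,\dots,S_{k-1}$, which determine $h_k$.

We first compute means. The triples of $x$ that avoid $x$ are those with $s,t\ne\emptyset$. Each consists of three distinct items, so it lies in $S_k$ with probability $p^3=3^{-m}$. The excluded triples form a fraction at most $2(2/3)^m$ of all triples. Property 1 gives
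$$\mathbb E\,g_k(x)v_k(x)\ge\tfrac34\Lambda_2(g_k)-32(2/3)^m.$$
Also $\mathbb E\,z_k=e_k$.

Next we bound second moments. Take two independent uniform triples of $x$. A given item of the first equals a given item of the second with probability at most $(5/9)^m$. So they share an item with probability at most $9(5/9)^m$. If both avoid $x$ and they share two items, then they have the same pair $\{s,t\}$, which has probability at most $2\cdot3^{-m}$. Each summand of $v_k(x)$ has modulus at most 8, and $5/9<3^{-1/3}$. Therefore
$$\mathbb E\,v_k(x)^2\le64\Big(1+\frac{9(5/9)^m}p+\frac{2\cdot3^{-m}}{p^3}\Big)\le768.$$
Similarly $\mathbb E\,z_k^2\le4(1+1/n_0)\le8$. So $v_k+z_k\,\mathrm{sgn}\,h_k$ has mean square at most 1000.

Clipping does not increase the distance to $f$. Hence
$$\mathbb E\,\|g_{k+1}\|_2^2\le\|g_k\|_2^2-2\eta\Big(\tfrac34\Lambda_2(g_k)+e_k^2-32(2/3)^m\Big)+1000\eta^2.$$
Sum over $k$, using $\|g_1\|_2^2=1$ and $1000N\eta^2\le1$. For uniform $k$ we get
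$$\mathbb E\Big[\tfrac34\Lambda_2(g_k)+e_k^2\Big]\le\frac{32}{\sqrt N}+32(2/3)^m.$$
Theorem 1, applied to $g_k/2$, gives $|\mathbb E_x\,g_k\Psi|\le C\Lambda_2(g_k)^\gamma$, where we may assume $\gamma\le\frac12$. By Jensen's inequality,
$$\mathbb E\,\big[\,|\mathbb E_x\,g_k\Psi|+|e_k|\,\big]\le C\big(N^{-\gamma}+e^{-\gamma m}\big).\tag{15}$$

Since $|\Psi|\le1$,
$$\mathbb E_x\,f\,\mathrm{sgn}\,h_k=\mathbb E_x|h_k|+e_k\ \ge\ \mathbb E_x\,h_k\Psi+e_k=\mathbb E_x\,f\Psi-\mathbb E_x\,g_k\Psi+e_k.$$
Together with (15), this proves the first bound.

For the second, $|h_k|\ge fh_k$ shows that $\mathrm{sgn}\,h_k$ has error at most $(\mathbb E_x\,w_k-e_k)/2$. Pointwise,
$$w_k=w_k(1-f\Psi/\vartheta)+g_k\Psi/\vartheta\le2\max\{0,1-f\Psi/\vartheta\}+g_k\Psi/\vartheta.$$
Apply (15) again. □

The classifier does not know $\mathcal R$, $T$ or $\beta$, while $\mathcal R$ may read labels anywhere in the cube.

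The second bound concerns exhaustive voting. Suppose that a vote over all copies of some pattern of arity at most six is correct with margin $\vartheta$ at every query. Then $\mathcal A_N$ has error at most $\delta+Ce^{-\gamma m}/\vartheta$, with $N$ polynomial in $1/(\vartheta\delta)$. The distance from $f$ to the affine functions plays no role.

## 7 Tightness

### 7.1 One More Example

**Proposition 2** *Let $d\ge2$, $r=2^{d+1}-1$ and $m\ge d+2$. There is a Boolean function $f$ such that some $(r,1,\frac1{2d+4})$-rule has error 0, whereas $\Lambda_d(f)\le d(1-\frac1{2d})^m$. Every $(r-1,T,\beta)$-rule has error at least $\frac12-Ce^{-\gamma m}$ on $f$, with $C,\gamma$ depending only on $d,T,\beta$.*

*Proof:* Let $f=(-1)^P$, where $P$ is a uniformly random algebraic normal form of degree at most $d$. Such a polynomial sums to 0 over every proportion of order $d+1$. Take disjoint sets $s_1,\dots,s_{d+1}$ of size $\lfloor m/(d+2)\rfloor$. Multiplying the $r$ labels other than $f(x)$ is then an error-free rule.

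Now consider a proportion of order $d$ with all $s_i$ nonempty. A monomial with one variable from each $s_i$ equals 1 at exactly one vertex. Its random coefficient makes the product of the labels a fair sign. So the mean of $\Lambda_d(f)$ is at most the probability that some $s_i$ is empty, which is at most $d(1-\frac1{2d})^m$. Fix $P$ meeting this bound and apply Theorem 1. □

For $d=2$, a random analogical triple, with a fair guess when the label equation is unsolvable, agrees with a $(3,1,\frac14)$-rule except with exponentially small probability. So $\mathrm{adv}(f)$ is exponentially small for this $f$, although seven examples predict it exactly.

### 7.2 Other Models of Analogy

The models $M$ and $K$ have the same preserving functions [Couceiro *et al.*, 2018]. Theorem 1 separates them.

Call a relation $R\subseteq\mathbb B^k$ *nondegenerate* if no two positions are always equal or always opposite. An *$R$-rule with $T$ tuples* draws $T$ independent tuples of $k-1$ examples, each uniform among those that satisfy $R$ with the query in every attribute. It then applies an arbitrary, possibly randomized, function to their labels.

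**Proposition 3** *Let $2\le k\le4$, and let $R\subseteq\mathbb B^k$ be nondegenerate and code independent. Suppose that $R$ is not obtained from $M$ by negating some positions. Then for every $T$ and all large $m$, there is a Boolean function $f$ with $\mathrm{adv}(f)\ge\frac3{16}$ on which every $R$-rule with $T$ tuples has error at least $\frac12-Ce^{-\gamma m}$. Here $C,\gamma$ depend only on $R$ and $T$.*

*Proof:* In this proof attribute values are written $\pm1$, and linear algebra is over $\mathbb R$.

We first show that $R$ spans $\mathbb R^k$. Otherwise, choose in $R$ a basis of its span, with $n<k$ vectors, and write them as the columns of a matrix. By nondegeneracy, its $k$ rows are pairwise non-proportional sign vectors. Thus $k\le2^{n-1}$, which forces $k=4$ and $n=3$. Up to signs and order, the rows are $(1,1,1)$, $(1,-1,1)$, $(1,1,-1)$ and $(1,-1,-1)$. So $R$ lies in a hyperplane $\pm a\pm b\pm c\pm x=0$. This hyperplane contains six sign vectors, and $R$ contains the three basis vectors and their negatives. Hence $R$ is $M$ with some positions negated, contrary to assumption.

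Draw $\theta$ uniformly on the $m$-dimensional torus, and put $f(x)=\psi(\theta\cdot x)$ with $\psi=\mathrm{sgn}\cos$. At linearly independent points the angles $\theta\cdot x$ are independent and uniform, so the labels are independent fair signs.

Consider two independent runs of an $R$-rule, each with its own query. Their points have i.i.d. columns. We claim that no nonzero linear form vanishes on all possible columns. One run can be negated alone, so such a form would vanish on each run separately. On a run, write it as $\xi x+\sum_{j\le T}L_j(y_j)$, where $(y_j,x)\in R$. For $x=1$ the $y_j$ vary independently, so each $L_j$ takes a constant value $\xi_j$ there. By code independence, $L_j(y)-\xi_jx$ vanishes on $R$. Since $R$ spans, $L_j=0$, and then $\xi=0$.

Except with probability $Ce^{-\gamma m}$, all possible columns occur, and the points of the two runs are then linearly independent. For a subset $A$ of the examples, let $\varepsilon_A(\theta)$ be the mean over one run of $f(x)$ times the labels in $A$. The square of $\varepsilon_A$ is a mean over two runs, so $\mathbb E_\theta\,\varepsilon_A^2\le Ce^{-\gamma m}$. By Markov's inequality, with probability $1-o(1)$ all the $\varepsilon_A$ are exponentially small. Expanding into monomials then gives the stated error bound for all $R$-rules at once.

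In a uniform analogical proportion, $a,b,c$ are linearly independent with probability $1-o(1)$, and $x=b+c-a$. Hence
$$\mathbb E_\theta\,\Lambda_2(f)\longrightarrow\sum_{n\in\mathbb Z}|\hat\psi(n)|^4=\sum_{n\text{ odd}}\Big(\frac2{\pi n}\Big)^4=\frac13 .$$
Since $\Lambda_2(f)\le1$, we have $\Lambda_2(f)\ge\frac14$ with probability at least $\frac19-o(1)$. For large $m$, some $\theta$ has both properties, and Property 1 gives $\mathrm{adv}(f)\ge\frac3{16}$. □

The proposition applies to $R=K$. In that case one of the $\varepsilon_A$ equals $\sum_B\hat f(B)^4$, so the function obtained is at distance $\frac12-o(1)$ from every affine function.

## 8 Conclusion

For uniform Boolean data, analogical proportions detect every regularity available to a symmetric rule with at most six examples that stay away from the query and its antipode. With reweighting, the analogical vote approaches the accuracy of all these rules at a polynomial rate in the ratio between the sample size and $(2/\sqrt[3]3)^m$, up to a term exponentially small in $m$. This gives a reason for analogy to be competitive that does not involve affine functions. It also singles out the model $M$, which had been chosen on axiomatic grounds, by what it can predict.

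The results have limits. The exponents $\gamma$ given by the proofs are very small, and the sample size is exponential, so the bounds give no numerical guarantee on small benchmarks. Theorem 2 uses reweighting, and we do not claim it for a single unweighted majority vote. Non-uniform data and nominal attributes are not covered. For the latter, the number of examples that analogy dominates may depend on the size of the attribute domains.

## References

[Babai *et al.*, 1992] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 45(2):204–232, 1992.

[Bayoudh *et al.*, 2007] S. Bayoudh, L. Miclet, and A. Delhay. Learning by analogy: A classification rule for binary and nominal data. In *Proc. IJCAI*, pages 678–683, 2007.

[Bhangale *et al.*, 2024a] A. Bhangale, S. Khot, Y. P. Liu, and D. Minzer. On approximability of satisfiable $k$-CSPs: VI. arXiv:2411.15133, 2024.

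[Bhangale *et al.*, 2024b] A. Bhangale, S. Khot, Y. P. Liu, and D. Minzer. On approximability of satisfiable $k$-CSPs: VII. arXiv:2411.15136, 2024.

[Bounhas *et al.*, 2017] M. Bounhas, H. Prade, and G. Richard. Analogy-based classifiers for nominal or numerical data. *Int. J. Approx. Reasoning*, 91:36–55, 2017.

[Couceiro *et al.*, 2017] M. Couceiro, N. Hug, H. Prade, and G. Richard. Analogy-preserving functions: A way to extend Boolean samples. In *Proc. IJCAI*, pages 1575–1581, 2017.

[Couceiro *et al.*, 2018] M. Couceiro, N. Hug, H. Prade, and G. Richard. Behavior of analogical inference w.r.t. Boolean functions. In *Proc. IJCAI*, pages 2057–2063, 2018.

[Cunha *et al.*, 2026] F. Cunha, Y. Lepage, M. Couceiro, and Z. Bouraoui. Generalizing analogical inference from Boolean to continuous domains. In *Proc. AAAI*, 2026. arXiv:2511.10416.

[Doliwa *et al.*, 2014] T. Doliwa, G. Fan, H. U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *J. Mach. Learn. Res.*, 15:3107–3131, 2014.

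[Feldman, 2010] V. Feldman. Distribution-specific agnostic boosting. In *Proc. Innovations in Computer Science*, 2010.

[Gowers and Wolf, 2010] W. T. Gowers and J. Wolf. The true complexity of a system of linear equations. *Proc. London Math. Soc.*, 100(1):155–176, 2010.

[Green and Tao, 2010] B. Green and T. Tao. Linear equations in primes. *Ann. of Math.*, 171(3):1753–1850, 2010.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[Kalai and Kanade, 2009] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *Proc. NIPS*, 2009.

[Klein, 1982] S. Klein. Culture, mysticism & social structure and the calculation of behavior. In *Proc. ECAI*, pages 141–146, 1982.

[Manners, 2021] F. Manners. True complexity and iterated Cauchy–Schwarz. arXiv:2109.05731, 2021.

[Miclet and Prade, 2009] L. Miclet and H. Prade. Handling analogical proportions in classical logic and fuzzy logics settings. In *Proc. ECSQARU*, LNCS 5590, pages 638–650, 2009.

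[Miclet *et al.*, 2008] L. Miclet, S. Bayoudh, and A. Delhay. Analogical dissimilarity: Definition, algorithms and two experiments in machine learning. *J. Artif. Intell. Res.*, 32:793–824, 2008.

[Minzer, 2026] D. Minzer. The lens of Abelian embeddings. arXiv:2602.22183, 2026.

[Stroppa and Yvon, 2005] N. Stroppa and F. Yvon. Analogical learning and formal proportions: Definitions and methodological issues. Technical Report D004, ENST-Paris, 2005.
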